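# Random Gradient Projection Is Near-Optimal among Clip-and-Noise Methods for Private Nonconvex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Most differentially private (DP) optimizers see their data only through noisy sums of clipped per-sample vectors. DP-GRAPE (Mulrooney et al., 2026) saves memory by taking these vectors to be random $r$-dimensional projections of the gradients. We prove that on worst-case smooth nonconvex problems no other choice does better, up to logarithmic factors. This holds even if each vector is an arbitrary, adaptively chosen function of the sample's entire loss.

Let the per-sample Lipschitz constant, the smoothness of the average loss and the initial gap be $1$. Let the noise be Gaussian with privacy cost $\mu\le1$; the usual calibration gives $\mu=O(\varepsilon/\sqrt{\log(1/\delta)})$. Let the dimension $d$ and the sample size $n$ be at least polylogarithmic in the other parameters. Then reaching a small gradient norm $\alpha$ in $T$ steps with batch size $B$ requires

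$$n=\tilde\Omega\Big(\frac{\sqrt d}{\mu\alpha^2}\Big),\qquad Tr=\tilde\Omega\Big(\frac d{\alpha^2}\Big),\qquad TBr=\tilde\Omega\Big(\frac d{\alpha^4}\Big).$$

Random projection attains all three bounds at once, for every $r\le d$. If each individual loss is $1$-smooth and $d\ge\mu^2/\alpha$, we prove $n=\tilde\Omega(\sqrt d/(\mu\alpha^{3/2}))$, which matches private variance reduction. The bounds concern clip-and-noise methods, not all DP algorithms.

## 1 Introduction

Private training with DP-SGD (Abadi et al., 2016) clips one gradient per sample, and these gradients can dominate its memory use. Mulrooney et al. (2026) project each gradient before clipping it. They find that privacy noise hides the spectral structure used by GaLore (Zhao et al., 2024), so they choose the projection at random. Their analysis gives squared gradient norm $\tilde O(\sqrt d/(n\varepsilon))$ after about $\sqrt d\,n\varepsilon/r$ steps. The zeroth-order method of Zhang et al. (2024) corresponds to $r=1$.

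This guarantee pays for memory with time, since halving $r$ doubles the number of steps. It also leaves the accuracy of DP-SGD unchanged. One might hope to improve either quantity with learned subspaces, nonlinear compression, second derivatives, local steps or correlated noise. We show that none of these helps in the worst case.

**Table 1.** Resources needed for gradient norm $\alpha$, under the conditions in the abstract and without logarithms. The earlier bounds are for the models in parentheses.

| Resource | Random projection | Earlier lower bound | This paper |
|---|---|---|---|
| Samples $n$ | $\sqrt d/(\varepsilon\alpha^2)$ | $\sqrt d/(\varepsilon\alpha)$ (all DP algorithms) | $\sqrt d/(\varepsilon\alpha^2)$ |
| Steps $T$ | $d/(r\alpha^2)$ | $1/\alpha^2$ (gradient oracle) | $d/(r\alpha^2)$ |
| Per-sample memory $Br$, times steps | $d/\alpha^4$ | $1/\alpha^4$ (stochastic oracle) | $d/\alpha^4$ |

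Our contributions are as follows.

- **The optimal accuracy of clip-and-noise training.** When only the average loss is smooth, the rate of DP-SGD is optimal in this class. When every loss is smooth and the dimension is large enough, the rate of Private SpiderBoost is optimal in it.
- **The optimal trade-off between memory and steps.** The slowdown $d/r$ is unavoidable, even with polynomially more samples than privacy requires.
- **A direct sum theorem for stationary points.** We build smooth objectives whose solution requires learning $\Omega(\alpha^{-2})$ separate secrets, each of $\tilde\Omega(d)$ bits. The construction works in polylogarithmic dimension.

The earlier bounds in Table 1 are due to Arora et al. (2023), Carmon et al. (2020) and Arjevani et al. (2023). The work closest to ours is Menart and Nikolov (2025). They bound the gradient complexity of convex optimization with private or information-limited gradient oracles. Huang et al. (2022) treat compressed nonconvex optimization, for zero-respecting algorithms and a worst-case compressor. Here the algorithm chooses its own compressor and is not limited to gradients.

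Our proof uses several known ideas. These are pointer chasing (Nisan and Wigderson, 1993), hidden paths in distributed local search (Babichenko et al., 2019), hide-and-seek problems (Shamir, 2014) and direct sums of information (Bar-Yossef et al., 2004). We also use a case of the distributed data processing inequality of Braverman et al. (2016). The recursive reuse of coordinates is in the spirit of Bennett (1989).

## 2 Background

**Notations & Definitions.** A dataset consists of differentiable losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ with average $F$. It is *admissible* if

- every $f_i$ is $\Gamma$-Lipschitz,
- $\nabla F$ is $\lambda$-Lipschitz, and
- $F(0)-\inf F\le D$.

The first two conditions are the assumptions in the formal analysis of Mulrooney et al. (2026). An algorithm *succeeds* on a dataset if its output satisfies $\|\nabla F(\hat w)\|\le\alpha$ with probability at least $1/2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

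**Clip-and-Noise Algorithms.** Such an algorithm runs for $T$ steps. At step $t$ it uses its coins and earlier observations to choose a batch size $B_t\le B$, a noise level $\sigma_t$, and measurable maps $\phi_{t,i}$ from losses to the unit ball of $\mathbb R^r$. A uniformly random batch $\mathcal B_t$ of size $B_t$ is then drawn, and the algorithm observes

$$Y_t=\sum_{i\in\mathcal B_t}\phi_{t,i}(f_i)+\mathcal N(0,\sigma_t^2I_r).$$

The output is any function of the coins and observations. Computation is unrestricted, both in the algorithm and in the maps $\phi_{t,i}$.

The class contains DP-SGD, DP-Adam, DP-LoRA, DPZero and Private SpiderBoost. It contains DP-GRAPE with any subspace change frequency, and methods that compute subspaces from privatized gradients.

**Privacy Cost.** Define $\mu$ by

$$\mu^2=\sup\ \mathbb E\sum_{t=1}^T\Big(\frac{B_t}{n\sigma_t}\Big)^2\,\frac1n\sum_{i=1}^n\|\phi_{t,i}(f_i)\|^2,\tag{1}$$

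where the supremum is over datasets of $\Gamma$-Lipschitz losses. Standard privacy accounting keeps this quantity small.

- The calibration $\sigma\gtrsim(B/n)\sqrt{T\log(1/\delta)}/\varepsilon$ of Abadi et al. (2016) gives $\mu=O(\varepsilon/\sqrt{\log(1/\delta)})$.
- Poisson sampling at rate $q\ge1/n$ contributes at most $2q^2/\sigma^2$ per step. This is at most twice the order-2 Rényi cost $\log(1+q^2(e^{1/\sigma^2}-1))$.
- Individual privacy filters (Feldman and Zrnic, 2021) bound $\sum_t\|\phi_{t,i}\|^2/\sigma_t^2$ for each $i$. So does correlated noise on a fixed batch schedule (Kairouz et al., 2021). Both fit (1) with $B_t=n$.

## 3 Methodology

### 3.1 A Naïve Construction

The chain function of Carmon et al. (2020) hides about $Q=\lambda D/\alpha^2$ directions, which a gradient method discovers in order. We would like each direction to cost $d$ bits.

There are two obstacles. The relevant points have norm about $\sqrt Q$, so correlation $Q^{-1/2}$ with a direction is enough to advance, and that takes only about $d/Q$ bits. Also, a map that inspects an entire loss can read off the end of the chain.

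We instead use a sequence of keys, each of which must be located to constant accuracy. Every sample hides each key among exponentially many decoys.

### 3.2 Our Construction

The parameters are a key length $m$, a depth $k\ge1$ and a noise amplitude $A\ge100$. The set of *keys* is $V=\{\pm m^{-1/2}\}^m$. Put $\beta=1/50$ and $J=3\cdot2^k-2$. Fix an absolute constant $\rho\in(0,1)$ such that at most $2^{\beta m/4}$ keys lie within distance $3\rho$ of any key. Put $\vartheta=\rho^2/2048$.

**Secrets.** Draw $\kappa_1,\dots,\kappa_J$ independently and uniformly from $V$. Obtain $v_j$ from $\kappa_j$ by flipping each sign independently with probability $\vartheta$. Write $\theta=(\kappa_j,v_j)_{j\le J}$.

The indices $1,\dots,J$ form an interval of level $k$. An interval of level $0$ is a single index, called *basic*. An interval of level $\ell\ge1$ has the form $(I^0,j,I^1,j')$, where $I^0$ and $I^1$ have level $\ell-1$. There are $2^k$ basic indices, all less than $J$. Set $A_j=A$ if $j+1$ is basic, and $A_j=100$ otherwise.

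**Tables.** A sample consists of tables $0,\dots,J-1$. Table $0$ has a single row, named $\kappa_0$. Every other table has one row for each key. A row contains a binary flag and a string $x\in\{\pm1\}^m$. Given $\theta$, all flags and all string coordinates, in all samples, are independent.

- Row $\kappa_j$ of table $j$ is *planted*. Its flag is $1$, and $\mathbb Ex=\sqrt m\,v_{j+1}/A_j$.
- Every other row is *null*. Its flag is $1$ with probability $2^{-\beta m}$, and $x$ is uniform.

The *pointer* in row $\kappa$ of table $j$ is $p_j(\kappa)=A_jx/\sqrt m$. It has norm $A_j$, and the planted pointer has mean $v_{j+1}$. Let $H_j$ be the set of flagged keys of table $j$ that have no other flagged key within distance $3\rho$.

**Losses.** Fix three smooth, radial, radially nonincreasing functions from $\mathbb R^m$ to $[0,1]$:

- $b(u)$ is $1$ for $\|u\|\le\rho/2$ and $0$ for $\|u\|\ge\rho$;
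- $b^\circ(u)$ is $1$ for $\|u\|\le\rho/4$ and $0$ for $\|u\|\ge\rho/3$;
- $\chi(u)$ is $1$ for $\|u\|\le3$ and $0$ for $\|u\|\ge6$.

Their radial profiles do not depend on $m$. Define

$$\psi(u;p)=\chi(u)\big(30+\langle p,u\rangle-\tfrac12\|u\|^2\big),$$

$$\eta_\ell=(\ell+1)^{-2},\qquad h_\ell=2^\ell\eta_\ell,\qquad \Delta_0=16,\qquad \Delta_\ell=2\Delta_{\ell-1}+33h_\ell .$$

Then $\Delta_\ell\le38\cdot2^\ell$, and $0\le\psi\le32$ whenever $\|p\|\le2$.

To each interval we attach a *maze*. This is a function of some *registers* in $\mathbb R^m$ and of an entry pointer $p$. A level-0 maze is $-\psi(u;p)$, with one register of level $0$.

For an interval $(I^0,j,I^1,j')$ of level $\ell$, let $G^0,G^1$ be the mazes of $I^0,I^1$. They are placed on the **same** registers $z$, the last of which we call $y$. Add two registers $u,u'$ of level $\ell$, with $u'$ last, and set

$$\begin{aligned}
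E^0(z,u;p)&=G^0(z;p)-h_\ell\sum_{\kappa\in H_{j-1}}b(y-\kappa)\,\psi\big(u;p_{j-1}(\kappa)\big),\\
E^1(z,u';p)&=G^1(z;p)-h_\ell\sum_{\kappa\in H_{j'-1}}b(y-\kappa)\,\psi\big(u';p_{j'-1}(\kappa)\big).
\end{aligned}\tag{2}$$

With $E^0=E^0(z,u;p)$, the maze of the interval is

$$G=E^0+\sum_{\kappa\in H_j}\Big[b(u-\kappa)\Big(\tfrac{h_\ell}2\|u-\kappa\|^2-\Delta_\ell-E^0\Big)+b^\circ(u-\kappa)\,E^1\big(z,u';p_j(\kappa)\big)\Big].\tag{3}$$

Finishing the first half pulls $u$ towards $\kappa_j$. Its arrival there switches off the first half and frees $z$ for the second. Each level therefore doubles the number of secrets while adding only two registers.

Let $G_i$ be the level-$k$ maze of sample $i$, with entry pointer $p_0(\kappa_0)$. Fix a smooth convex function $\Phi$ that vanishes on $[0,2]$ and has slope $1$ on $[3,\infty)$. With $\ell(y)$ the level of register $y$ and $C_2$ a large absolute constant, the normalized loss is

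$$\hat G_i(w)=G_i+C_2\sum_y2^{\ell(y)}\Phi(\|y\|),\qquad\text{where }y=2^{-\ell(y)/2}w_y .\tag{4}$$

### 3.3 Dimension Requirements

There are $2k+1$ registers, so we can take $m=\lfloor d/(2k+1)\rfloor$. We will choose $2^k$ of order $\lambda D/\alpha^2$. Every secret then has $\tilde\Omega(d)$ bits.

## 4 Analyzing the Privacy-Utility Tradeoff

**Theorem 4.1 (Informal).** *Let $C\alpha^2\le\lambda D\le\Gamma^2$, and put $W=\min\{n,\Gamma^2/\alpha^2\}$. Let $d$ and $n$ be at least polylogarithmic in the other parameters. Every clip-and-noise algorithm that succeeds on all admissible datasets satisfies*

$$n^2\mu^2=\tilde\Omega\Big(\frac{d\lambda D}{\alpha^2}W\Big),\qquad Tr=\tilde\Omega\Big(\frac{d\lambda D}{\alpha^2}\Big),\qquad TBr=\tilde\Omega\Big(\frac{d\lambda D}{\alpha^2}W\Big).$$

*For every $r\le d$, SGD with a fresh Gaussian projection at each step attains all three bounds simultaneously, up to logarithms.*

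The formal statements are Theorem B.6 and Proposition A.1.

*Remark 1.* Take $\Gamma=\lambda=D=1$ and $\mu\le1$. The first bound of Theorem B.6 then forces $n\ge\alpha^{-2}$, which gives the bounds in the abstract. The best attainable squared gradient norm is thus $\tilde\Theta(\sqrt d/(n\mu))$, and reaching it takes $\tilde\Theta(\sqrt d\,n\mu/r)$ steps. These are the accuracy and the step count of Mulrooney et al. (2026).

*Remark 2.* The hard losses are individually $(\lambda\Gamma/\alpha)$-smooth. Taking $\Gamma=D=1$ and $\lambda=\alpha$ gives, for individually $1$-smooth losses,

$$n=\tilde\Omega\Big(\min\Big\{\frac{\sqrt d}{\mu\alpha^{3/2}},\ \frac d{\mu^2\alpha}\Big\}\Big).$$

For $d\ge\mu^2/\alpha$ this matches the gradient norm $\tilde O((\sqrt d/(n\varepsilon))^{2/3})$ of Private SpiderBoost (Arora et al., 2023).

*Remark 3.* Our $r$ counts all coordinates of a clipped vector. If each $a\times a'$ layer gradient is reduced to size $r_0\times a'$, then $d/r=a/r_0$. The step bound becomes $T=\tilde\Omega((a/r_0)\lambda D/\alpha^2)$.

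Some restriction on the algorithm is necessary. For individually smooth losses, Lowy et al. (2024) obtain gradient norm $\tilde O(d^{2/3}/(n\varepsilon))$ with the help of the exponential mechanism. By Remark 2, clip-and-noise methods cannot match this when, for example, $d=\alpha^{-2}$ and $\varepsilon$ is constant.

## 5 Conclusion

In the regime of Theorem 4.1, a random subspace is as good in the worst case as any adaptive compression of the per-sample losses. This holds for samples, steps and per-sample memory together, up to logarithms.

Our hard losses have exponentially long descriptions. They do not rule out gains from further structure, such as a Hessian of low effective rank (Zhang et al., 2024). The sample bound is stated through the cost (1), so it does not cover privacy analyses that allow a large $\mu$ by hiding intermediate iterates.

## A SGD with Random Projection

The following is essentially the one-block case of the guarantee of Mulrooney et al. (2026). We include a proof to display the dependence on $\Gamma$, $\lambda$ and $D$.

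**Proposition A.1.** *Let $1\le r\le d$ and $\alpha^2\le\lambda D$. Put $T=\lceil72d\lambda D/(r\alpha^2)\rceil$ and $B=\min\{n,\lceil12\Gamma^2/\alpha^2\rceil\}$. If*

$$n^2\mu^2\ge16\,rT\,\Gamma^2\log(6TB)/\alpha^2,$$

*then a clip-and-noise algorithm with parameters $T,B,r$ and cost at most $\mu$ succeeds on all admissible datasets.*

*Proof.* Let $C_0^2=4\Gamma^2\log(6TB)$, $\sigma=B\sqrt T/(n\mu)$ and $w_0=0$. At step $t=0,\dots,T-1$, draw $P_t\in\mathbb R^{d\times r}$ with independent $\mathcal N(0,1/r)$ entries. Let $\phi_{t,i}$ be $P_t^\top\nabla f_i(w_t)/C_0$, clipped to the unit ball. Update

$$w_{t+1}=w_t-\frac r{3d\lambda}\,g_t,\qquad g_t=\frac{C_0}BP_tY_t .$$

Return a uniformly random $w_t$ with $t<T$. The cost is at most $\mu$.

First run the algorithm without clipping. Given $w_t$, we have $\mathbb Eg_t=\nabla F(w_t)$. The identity $\mathbb E\|P_tP_t^\top g\|^2=(d+r+1)\|g\|^2/r$ gives

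$$\mathbb E\|g_t\|^2\le\frac{3d}r\Big(\|\nabla F(w_t)\|^2+\frac{\Gamma^2\mathbf 1_{B<n}}B\Big)+\frac{dC_0^2\sigma^2}{B^2}.$$

Summing the smoothness inequality over $t$ yields

$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{6d\lambda D}{rT}+\frac{\Gamma^2\mathbf 1_{B<n}}B+\frac{rTC_0^2}{3n^2\mu^2}\le\frac{\alpha^2}4 .$$

So this run fails with probability at most $1/4$.

For $\|g\|\le\Gamma$ we have $\mathbb E\exp(\|P_t^\top g\|^2/4\Gamma^2)\le\sqrt2$. A union bound over the $TB$ gradients shows that clipping changes the run with probability at most $\sqrt2/6<1/4$. ∎

## B Lower Bound Analysis

**Notations and Lemmas.** Consider $M$ samples drawn as in Section 3.2, each held by its own party. In a *protocol*, the parties write a total of $L$ bits on a shared board, using public and private coins. The board and the public coins determine the next speaker and the final output. We write $\Pi$ for the board together with the public coins.

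Throughout, $m$ is larger than an absolute constant, and $M,J,L\le2^{c_0m}$ for a small absolute constant $c_0$. A quantity is *negligible* if it is $2^{-\Omega(m)}$. We choose $c_0$ small enough that all the union bounds below remain negligible.

### B.1 The Landscape

**Lemma B.1.** *For any tables, $|G_i|\le C(2^k+A)$. Every first or second block derivative of $G_i$ that involves a register of level $a$ has operator norm at most $C(2^a+A)$. The same holds if pointers are replaced by shorter vectors.*

*Proof.* Keys in $H_j$ are more than $3\rho$ apart. So near any point, each sum in (2) and (3) has at most one nonzero term. Moreover $b=1$ on a neighborhood of the support of $b^\circ$. Hence (3) locally involves at most one of $E^0$ and $E^1$, multiplied by a function $c_\ell(u)\in[0,1]$ with bounded first and second derivatives.

Unrolling the recursion gives, locally,

$$G_i=\sum_{\ell=0}^k t_\ell\prod_{\ell'>\ell}c_{\ell'} .$$

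Here $t_\ell$ depends only on registers of levels $\ell-1$ and $\ell$. Its value and first two derivatives are $O(2^\ell)$ for $\ell\ge1$, since the pointers displayed in (2) have norm $100$. They are $O(A)$ for $\ell=0$.

A register of level $a$ occurs only in terms with $\ell\le a+1$, and in at most two factors of each. Summing over these terms proves the lemma. ∎

A maze is *clean* if $H_j=\{\kappa_j\}$ for all $j$. It is *accurate* if, in addition, its pointers satisfy $\|p_j(\kappa_j)-\kappa_{j+1}\|\le\rho/8$ for all $j\ge0$. Put $\gamma_\ell=\rho\eta_\ell h_\ell/16$.

**Lemma B.2.** *Let $G$ be an accurate maze of level $k$. Consider a point at which all registers have norm at most $3$. Suppose that each register $y$ has a vector $e_y$ with*

$$\|\nabla_yG+e_y\|\le\gamma_{\ell(y)}\qquad\text{and}\qquad\langle e_y,y-\kappa\rangle\ge0\ \text{ for all }\kappa\in V.$$

*Then the last register is within $\rho/4$ of $\kappa_J$.*

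*Proof.* All pointers have norm at most $2$, so $0\le\psi\le32$. By induction, at level $\ell$,

$$-\Delta_\ell+h_\ell\le E^0,E^1\le0,\qquad-2\Delta_\ell\le G\le0.\tag{5}$$

We prove a stronger claim. Consider a function $E$ with a designated last register and last key. Call it *$\bar\omega$-sound* if, for every $\omega\in[\bar\omega,1]$, the following conditions force the last register to lie within $\rho/4$ of the last key:

- all registers have norm at most $3$;
- $\|\omega\nabla_yE+e_y\|\le\gamma_{\ell(y)}$ for every register $y$;
- $\langle e_y,y-\kappa\rangle\ge0$ for all keys $\kappa$, except that for the last register this is required only for the last key.

Let $\omega_0=1/2$ and $\omega_\ell=\omega_{\ell-1}/(1-\eta_\ell)$. Since $\prod_{\ell\ge1}(1-\eta_\ell)=1/2$, every $\omega_\ell$ is at most $1$. We show that mazes of level $\ell$ are $\omega_\ell$-sound. Below, the *radial component* of a vector is its inner product with $(u-\kappa)/\|u-\kappa\|$.

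*Level 0.* Let $\kappa$ be the key. The gradient is $u-p$, with $\|p-\kappa\|\le\rho/8$. If $\|u-\kappa\|>\rho/4$, the radial component of $\omega(u-p)+e_u$ exceeds $\omega\rho/8\ge\gamma_0$. This proves soundness.

*The functions in (2).* Assume that $G^0$ is $\omega_{\ell-1}$-sound. The second term of $E^0$ adds $-h_\ell\psi\nabla b(y-\kappa_{j-1})$ to the gradient in $y$. This is a nonnegative multiple of $y-\kappa_{j-1}$, so it can be absorbed into $e_y$.

Soundness of $G^0$ then gives $b(y-\kappa_{j-1})=1$. Hence $\nabla_uE^0=h_\ell(u-p_{j-1}(\kappa_{j-1}))$, and the level-0 argument gives $\|u-\kappa_j\|\le\rho/4$. Thus $E^0$ is $\omega_{\ell-1}$-sound with last register $u$ and last key $\kappa_j$. The same holds for $E^1$ with $u'$ and $\kappa_{j'}$.

*The function in (3).* Let $\omega\ge\omega_\ell$, $\kappa=\kappa_j$ and $b=b(u-\kappa)$. Then

$$\nabla_uG=(1-b)\nabla_uE^0-\Big(E^0+\Delta_\ell-\tfrac{h_\ell}2\|u-\kappa\|^2\Big)\nabla b+bh_\ell(u-\kappa)+E^1\nabla b^\circ .$$

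By (5), each of the last three terms is a nonnegative multiple of $u-\kappa$.

Suppose that $b\le\eta_\ell$. Then $b^\circ=0$, $\nabla_zG=(1-b)\nabla_zE^0$ and $\omega(1-b)\ge\omega_{\ell-1}$. Absorb the last three terms into $e_u$. Soundness of $E^0$ gives $\|u-\kappa\|\le\rho/4$. So $b=1$, a contradiction.

Suppose that $b>\eta_\ell$ and $\|u-\kappa\|>\rho/4$. The vector $\nabla_uE^0$ is a nonnegative multiple of $u-p_{j-1}(\kappa_{j-1})$, so its radial component is nonnegative. The radial component of $\omega\nabla_uG+e_u$ therefore exceeds $\eta_\ell h_\ell\rho/8>\gamma_\ell$. This is again a contradiction.

Hence $\|u-\kappa\|\le\rho/4$ and $b=b^\circ=1$. The gradient of $G$ in $(z,u')$ is then that of $E^1$, and soundness of $E^1$ completes the induction. ∎

**Lemma B.3.** *There are absolute constants $c_1,C_1$ with the following properties. Every $\hat G_i$ is $C_1(2^{k/2}+A)$-Lipschitz and $C_1A$-smooth. If $M\ge C(A^2+k^5)$, then except with negligible probability the average $\hat G$ of the $M$ losses satisfies:*

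1. *$\hat G$ is $C_1$-smooth, and $\hat G(0)-\inf\hat G\le C_12^k$.*
2. *Whenever $\|\nabla\hat G(w)\|\le c_1$, the last register is within $\rho/4$ of $\kappa_J$.*

*Proof.* Apply Lemma B.1 and the rescaling in (4). A gradient block of level $a$ is $O(2^{a/2}+A2^{-a/2})$. A Hessian block of levels $a,a'$ is

$$O\big(2^{-|a-a'|/2}+A2^{-(a+a')/2}\big).\tag{6}$$

The sum of the gradient bounds is $O(2^{k/2}+A)$, and the row sums of (6) are $O(A)$. This proves the claims about $\hat G_i$.

Each of the following three events fails with negligible probability.

(i) *Every sample has $\kappa_j\in H_j$ for all $j$.* The failure probability is at most $MJ2^{-3\beta m/4}$.

(ii) *For every table $j$ and every $u\in\mathbb R^m$, fewer than $200$ samples flag a key other than $\kappa_j$ within distance $\rho$ of $u$.* Otherwise these keys all lie within $2\rho$ of one key. That has probability at most $J2^m(M2^{-3\beta m/4})^{200}$.

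(iii) *For every $j$, the average $\bar p_j$ of the planted pointers is within $\rho/8$ of $\kappa_{j+1}$.* A Chernoff bound gives $\|v_{j+1}-\kappa_{j+1}\|^2\le8\vartheta=(\rho/16)^2$. Given $\theta$, the coordinates of $\bar p_j-v_{j+1}$ are independent, centered and sub-Gaussian with variance proxy $A^2/(Mm)$. Hence

$$\mathbb E\exp\big(Mm\|\bar p_j-v_{j+1}\|^2/4A^2\big)\le2^{m/2}.$$

It follows that $\|\bar p_j-v_{j+1}\|\le2A/\sqrt M\le\rho/16$, except with probability $2^{m/2}e^{-m}$.

Assume (i)–(iii). Let $G_i^\natural$ be the clean maze that uses the planted pointers of sample $i$. A clean maze is jointly affine in its pointers. So the average $\bar G$ of the $G_i^\natural$ is the clean maze with pointers $\bar p_j$. It is accurate, and it obeys Lemma B.1 with $A=100$.

Fix a point and descend the recursion of the clean maze. As in Lemma B.1, only one half matters near this point at each level. So only the key sets of at most $2k$ tables matter.

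If sample $i$ has no false key within $\rho$ of the relevant register in any of these tables, then $G_i=G_i^\natural$ near the point. By (ii), this holds for all but $400k$ samples. Therefore the function $M^{-1}\sum_iG_i-\bar G$ obeys the bounds of Lemma B.1 multiplied by $800k/M$. Since $kA/M=O(1)$, the average maze obeys Lemma B.1 with $A=O(1)$. Together with (6), this proves claim 1.

For claim 2, recall that $\gamma_a=\rho2^a/(16(a+1)^4)$. The gradient error at level $a$ is at most

$$Ck(2^a+A)/M\le\gamma_a/2,$$

by the assumption on $M$. Set $c_1=\frac12\inf_a2^{-a/2}\gamma_a>0$, and let $e_y$ be the gradient in $y$ of the second term of (4). If $\|\nabla\hat G\|\le c_1$, then $\|\nabla_y\bar G+e_y\|\le\gamma_{\ell(y)}$ for every register.

Since $\|\nabla_y\bar G\|=O(2^{\ell(y)})$, a large enough $C_2$ forces $\|y\|\le3$. Also, $e_y$ is a nonnegative multiple of $y$ and vanishes for $\|y\|\le2$. Thus $\langle e_y,y-\kappa\rangle\ge0$ for every key, and Lemma B.2 applies. ∎

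### B.2 The Information Cost

To *erase* a table is to make all its rows null. Fix $1\le j<J$, the public coins, and all secrets except $(\kappa,v)=(\kappa_j,v_j)$. Each table other than $j$ may be planted or erased.

Let $P^1_{v,\kappa}$ be the law with table $j$ planted. Let $P^0_v$ be the law with table $j$ erased, which does not depend on $\kappa$. For a prefix $\pi$, we write $P(\pi)$ for the probability that the board begins with $\pi$.

**Lemma B.4.** *One can mark some prefixes as typical and give each typical prefix $\pi$ a list $S(\pi)\subseteq V$ of at most $2^{m/4}$ keys. These choices do not depend on $(\kappa,v)$, the empty prefix has an empty list, and:*

1. *Under every $P_v^0$, all prefixes of the board are typical except with probability $2^{-m}$.*
2. *If $\pi$ is typical and $\kappa\notin S(\pi)$, then $|P^1_{v,\kappa}(\pi)/P^0_v(\pi)-1|\le2M2^{-\beta m}$ for every $v$.*

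*Proof.* Let $x$ be a party's string in row $\kappa_{j-1}$ of table $j-1$. Let $R$ be the law obtained from $P_v^0$ by making $x$ uniform for every party. For one party, $P_v^0$ has a density $g_v(x)\in[2^{-\beta m},2^{\beta m}]$ relative to $R$. A planted row of table $j$ has a density $\Lambda\le2^{2\beta m}$ relative to a null row.

Put $L'=L+1+(M+1)m$, and call $\pi$ typical if $R(\pi)\ge2^{-L'}$. There are at most $2^{L+1}$ prefixes, and $P_v^0\le2^{Mm}R$. This proves claim 1.

Given inputs $\xi_1,\dots,\xi_M$, the probability of $\pi$ factors as $\prod_ia_i(\xi_i)$ with $0\le a_i\le1$. Let $\nu_i$ be the posterior of $\xi_i$ given $\pi$ under $R$. Its density relative to the prior is at most $1/R(\pi)$. So for typical $\pi$, its relative entropy from the prior is at most $L'$.

Compare two laws for the pair consisting of $x$ and row $\kappa$ of table $j$. The first is its law under $\nu_i$. The second has the same marginal for $x$ and an independent null row. Let $\tau_{i,\kappa}$ be their total variation distance.

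The rows are independent under the prior. The chain rule, superadditivity of relative entropy and Pinsker's inequality therefore give $2\sum_\kappa\tau_{i,\kappa}^2\le L'$. Define

$$S(\pi)=\{\kappa:\ \tau_{i,\kappa}>2^{-5\beta m}\text{ for some }i\}.$$

Then $|S(\pi)|\le ML'2^{10\beta m}\le2^{m/4}$. Finally,

$$\frac{P^1_{v,\kappa}(\pi)}{P^0_v(\pi)}=\prod_{i=1}^M\frac{\mathbb E_{\nu_i}[g_v(x)\,\Lambda(\text{row }\kappa)]}{\mathbb E_{\nu_i}[g_v(x)]}.$$

Since $\Lambda$ has mean $1$ on a null row, the $i$-th factor is within $2^{4\beta m}\tau_{i,\kappa}$ of $1$. This proves claim 2. ∎

**Lemma B.5.** *Suppose a protocol outputs a point within $\rho/4$ of $\kappa_J$ with probability at least $1/4$. Then*

$$I(\xi_1,\dots,\xi_M;\Pi\mid\theta)\ge cA^2m2^k.$$

*Proof.* In Steps 1 and 2, probabilities are averaged over the secrets and the public coins unless we condition on them.

**Step 1: every key must enter a list.** Lemma B.4 gives, for each $(v,\kappa)$,

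$$\mathrm{TV}(P^1_{v,\kappa},P^0_v)\le P^0_v\big[\Pi\text{ is typical and }\kappa\in S(\Pi)\big]+\text{negligible},\tag{7}$$

where the distance is between the laws of the board.

If table $j-1$ is erased, then under $P^0$ the key $\kappa_j$ is independent of the board and of the other secrets. The right side of (7) is then negligible on average. So once one table is erased, erasing the next changes the joint law of $(\theta,\Pi)$ negligibly.

Now start with only table $j$ erased, and erase tables $j+1,\dots,J-1$ in order. At the end, $\kappa_J$ is independent of $\Pi$, and the success probability is negligible. It was therefore negligible with only table $j$ erased.

From now on all tables other than $j$ are planted. The success probability is at least $1/4$ under $P^1$ and negligible under $P^0$. By (7) and Lemma B.4(1),

$$P^0\big[\text{all prefixes are typical and }\kappa\in S(\Pi)\big]\ge\tfrac14-\text{negligible}.\tag{8}$$

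**Step 2: listing $\kappa$ reveals much of the difference between $v$ and $\kappa$.** Let $s=1-2\vartheta$, and let $Ug(\kappa)=\mathbb E[g(v)\mid\kappa]$. Norms in this step use the uniform measure on $V$. The hypercontractive inequality (O'Donnell, 2014, Chapter 9) states that $\|Ug\|_{1+s^{-2}}\le\|g\|_2$. Write $1/(1+s^2)=1/2+\zeta$, so that $\zeta>0$ is an absolute constant.

Let $S^+(\pi)$ be the union of the lists of the typical one-bit extensions of $\pi$. Work under $P^0$. Condition on the other secrets, the public coins, and the prefix $\pi$ of a fixed length. The pair $(v,\kappa)$ then has density $f(v)=P_v^0(\pi)/P^0(\pi)$ relative to its prior, and $\kappa$ has density $Uf$. Hence

$$\Pr\big[\kappa\in S^+(\pi),\ Uf(\kappa)\le2^{m/2}\big]\le2^{1-m/4}.\tag{9}$$

By Hölder's inequality and hypercontractivity,

$$\mathbb E\Big[\frac{(Uf(\kappa))^{1/2+\zeta}}{\sqrt{f(v)}}\Big]=\big\langle U\sqrt f,\ (Uf)^{1/(1+s^2)}\big\rangle\le\|\sqrt f\|_2\,\|Uf\|_1^{1/(1+s^2)}=1.\tag{10}$$

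Apply Markov's inequality to (10) at level $2^{\zeta m/4}$, combine it with (9), and take a union bound over the prefix lengths. Except with negligible probability, every prefix $\pi$ of the board with $\kappa\in S^+(\pi)$ satisfies

$$\frac{P_v^0(\pi)}{\mathbb E[P_v^0(\pi)\mid\kappa]}=\frac{f(v)}{Uf(\kappa)}\ge2^{\zeta m/2}.\tag{11}$$

Stop the protocol at the first prefix $\Pi^*$ with $\kappa\in S^+(\Pi^*)$, or at the end if there is none. On the event in (8), such a prefix exists and is typical. By minimality, $\kappa\notin S(\Pi^*)$.

Lemma B.4(2) therefore applies at $\Pi^*$, for all values of $v$ at once. It transfers both the probability in (8) and the ratio in (11) to $P^1$. With $P^1$-probability at least $1/5$,

$$\frac{P^1_{v,\kappa}(\pi)}{\mathbb E[P^1_{v,\kappa}(\pi)\mid\kappa]}\ge2^{\zeta m/2-1}\qquad\text{at }\pi=\Pi^*.$$

Let $\theta'$ denote all secrets except $v_j$. The expected logarithm of this ratio is $I(v_j;\Pi^*\mid\theta')$. The negative part of a log-likelihood ratio has expectation at most $1$. Since $\Pi^*$ is a function of $\Pi$ and $\theta'$, we obtain, with all tables planted,

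$$I(v_j;\Pi\mid\theta')\ge cm.\tag{12}$$

**Step 3: each unit of information about $v_j$ costs $A^2$.** Let $j$ be basic. Let $x_{ijl}$ be coordinate $l$ of party $i$'s planted string in table $j-1$. Let $\theta^l$ be $\theta$ with coordinate $l$ of $v_j$ flipped, and let $P_\theta$ be the law of $\Pi$ given $\theta$.

Given $\theta'$, the coordinates of $v_j$ are independent. The chain rule and convexity of relative entropy give

$$I(v_j;\Pi\mid\theta')\le\sum_lI(v_{j,l};\Pi\mid\theta',v_{j,-l})\le\sum_l\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta^l}).\tag{13}$$

The flip changes only the laws of the bits $x_{ijl}$, each by a likelihood ratio $g$ with $|g-1|\le3/A$. The factorization of the board's probability gives

$$\frac{dP_{\theta^l}}{dP_\theta}=\prod_i(1+e_i),\qquad e_i=\mathbb E_\theta\big[g(x_{ijl})-1\mid\Pi\big].$$

Here $\mathbb E_\theta e_i=0$ and $|e_i|\le1/2$. Pinsker's inequality gives $\mathbb Ee_i^2\le18A^{-2}I(x_{ijl};\Pi\mid\theta)$. Using $\log(1+e)\ge e-e^2$, we get

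$$\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta^l})\le\frac{18}{A^2}\sum_iI(x_{ijl};\Pi\mid\theta).\tag{14}$$

By (12)–(14), $\sum_{i,l}I(x_{ijl};\Pi\mid\theta)\ge cA^2m$ for each of the $2^k$ basic indices. All the bits $x_{ijl}$ are independent given $\theta$. So the sum of these terms over $i,j,l$ is at most $I(\xi_1,\dots,\xi_M;\Pi\mid\theta)$. ∎

### B.3 Privacy-Utility Tradeoff

**Theorem B.6 (Formal version of the lower bounds in Theorem 4.1).** *There are absolute constants $c,C>0$ for which the following holds. Consider a clip-and-noise algorithm, and let $N\ge\max\{n,T,r,\Gamma/\alpha\}$ be such that $\sigma_t\ge1/N$ always holds. Assume that*

$$C\alpha^2\le\lambda D\le\Gamma^2,\qquad d\ge C\log^2N,\qquad n\ge C\log^5(\Gamma/\alpha).$$

*Suppose the algorithm succeeds on every admissible dataset of $(\lambda\Gamma/\alpha)$-smooth losses. Then, with $Q=\lambda D/\alpha^2$ and $W=\min\{n,\Gamma^2/\alpha^2\}$,*

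$$n^2\mu^2\ge\frac{c\,dQW}{\log N},\qquad Tr\ge\frac{c\,dQ}{\log^7N},\qquad TBr\ge\frac{c\,dQW}{\log^2N}.$$

*Proof.* **The dataset.** Let $c'$ be a small absolute constant. Take the largest $k$ with $2^k\le c'Q$, and let $m=\lfloor d/(2k+1)\rfloor$. Then $k=O(\log(\Gamma/\alpha))$ and $m=\Omega(d/\log N)$. Unused coordinates are ignored.

We will choose $100\le A\le c'\sqrt W$ and a number of parties $M\le n$ that is large enough for Lemma B.3. With $a=2\alpha/c_1$, party $i$ forms the loss

$$w\mapsto\frac{C_1a^2}\lambda\,\hat G_i\Big(\frac{\lambda w}{C_1a}\Big).$$

It can do so from its own tables, without knowing $\theta$. The dataset contains $\lfloor n/M\rfloor$ copies of each party's loss and is padded with zero losses. Padding multiplies the average by a factor in $[1/2,1]$.

By Lemma B.3, each loss is $A\lambda$-smooth, with $A\le\Gamma/\alpha$. Its Lipschitz constant is at most $aC_1(2^{k/2}+A)\le\Gamma$. Except with negligible probability, $F$ is $\lambda$-smooth and has initial gap at most $C_1^2a^22^k/\lambda\le D$. On the same event, any point with $\|\nabla F\|\le\alpha$ locates $\kappa_J$ to within $\rho/4$.

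**The protocol.** The parties draw the algorithm's coins and its batches from public coins. They split the noise among themselves, as in Dwork et al. (2006).

Suppose $K_t$ parties are represented in batch $t$, where party $1$ is responsible for the zero losses. Each of them sums $\phi_{t,i}(f_i)$ over its own samples in the batch and multiplies by $\sqrt{K_t}/\sigma_t$. This gives a vector $X$ with $\|X\|\le N^3$. The party announces $X+\mathcal N(0,I_r)$. The sum of the announcements, multiplied by $\sigma_t/\sqrt{K_t}$, has exactly the law of $Y_t$. An empty batch is simulated with public noise.

To obtain bits, divide $[-2N^3,2N^3]$ into equal cells of width between $N^{-12}/2$ and $N^{-12}$, and add an overflow cell. For each coordinate, the party writes only the cell. Public coins then select a uniform point of that cell, or $0$ in case of overflow.

There are at most $N^3$ coordinates in total. So this changes the law of the run by at most $2N^{-9}$ in total variation, and the board has at most $N^4$ bits. The assumption on $d$ gives $M,J,L\le2^{c_0m}$. The protocol locates $\kappa_J$ with probability at least $1/4$, and Lemma B.5 gives

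$$\mathcal I:=I(\xi_1,\dots,\xi_M;\Pi\mid\theta)\ge cA^2dQ/\log N.\tag{15}$$

For an upper bound on $\mathcal I$, compare the board with one on which every announcement is drawn from $\mathcal N(0,s^2I_r)$. By the chain rule and data processing,

$$\mathcal I\le\mathbb E\sum_{\text{announcements}}\mathrm{KL}\big(\mathcal N(X,I_r)\,\|\,\mathcal N(0,s^2I_r)\big).\tag{16}$$

Each term equals $\|X\|^2/2$ for $s=1$, and is at most $4r\log N$ for $s=N^3$.

**Privacy bound.** Take $M=n$ and $A=c'\sqrt W$, so that $K_t=B_t$. Sample $i$ belongs to batch $t$ with conditional probability $B_t/n$. Before rounding, (1) therefore gives

$$\mathbb E\sum\|X\|^2=\mathbb E\sum_t\frac{B_t^2}{n\sigma_t^2}\sum_i\|\phi_{t,i}(f_i)\|^2\le n^2\mu^2 .$$

The sum is always at most $N^8$, so rounding changes its expectation by at most $1$. Thus $\mathcal I\le(n^2\mu^2+1)/2$, and (15) gives the first claim.

**Step bound.** Take $A=100$ and the smallest $M$ allowed by Lemma B.3, so that $M=O(k^5)$. There are at most $TM$ announcements. By (16), $\mathcal I\le4TMr\log N$, and (15) gives the second claim.

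**Memory bound.** Take $M=n$ and $A=c'\sqrt W$ again. There are at most $TB$ announcements. By (16), $\mathcal I\le4TBr\log N$, and (15) gives the third claim. ∎
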